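\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Scalar Student's t Trend Smoothing Is NP-Hard\\ Just Above the Convexity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Student's t Kalman smoothers of Aravkin, Burke and Pillonetto cost linear time per iteration, and their convergence theory guarantees stationarity. We show that, unless P${}={}$NP, no polynomial-time method can replace stationarity by global optimality, even for one fixed scalar linear model.

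Consider the T-Trend smoother for a random walk with process scale parameter $Q$ and measurement variance $R$. If $R/Q\le2$, the objective is convex and its minimizer can be computed to any precision in polynomial time. For every fixed rational $R/Q\in(2,4)$, it is NP-hard to come within a certain constant mean squared error of any global minimizer. The only input is the measurement sequence, written in binary. For a rational transition coefficient $g\ne0$, the threshold is $8/(1+|g|)^2$, and hardness holds strictly between this value and $8/(1+g^2)$.

In the same range, under the Exponential Time Hypothesis, reaching objective accuracy $\epsilon$ costs a power of $1/\epsilon$, as it does for grid search. Hardness at constant mean squared error also holds for the T-Robust smoother with a fixed two-dimensional model.
\end{abstract}

\section{Introduction}

A Kalman smoother estimates the trajectory of a dynamic system by minimizing penalties on process and measurement residuals. Heavy-tailed error models let it ignore outliers or follow jumps in the state. Building on~\cite{FK}, Aravkin, Burke and Pillonetto~\cite{ABP} developed a family of such smoothers based on the Student's t distribution. Their T-Trend smoother uses this distribution for process noise, and their T-Robust smoother uses it for measurement noise. The objectives are nonconvex in general. The Gauss--Newton method of~\cite{ABP} solves one block tridiagonal system per iteration, and under suitable assumptions its cluster points are stationary. The authors observe that it may miss the global minimizer, which is the maximum a posteriori (MAP) estimate, and suggest starting it from a convex smoother.

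There is reason to hope for a stronger guarantee, because the states interact only along a path. For a scalar signal with a truncated quadratic penalty on its increments, dynamic programming finds a global minimizer in polynomial time~\cite{BZ,Chambolle}. Dynamic programming has also been developed for nonconvex total variation on trees~\cite{KPR}, and box-constrained quadratic programs on forests are polynomially solvable~\cite{DK}. Moreover, a nonconvex penalty with a small enough weight leaves the whole objective convex~\cite{BZ,SPB,MRW}. One might expect a slightly larger weight to do little harm.

This paper shows that for the Student's t penalty an arbitrarily small excess over the convex range causes NP-hardness. Let $g\neq0$ be the transition coefficient of a scalar time-invariant model, and let $\lambda=R/Q$ be its noise ratio. The T-Trend objective is convex for all series lengths exactly when $\lambda\le 8/(1+|g|)^2$. For all fixed rational $g$ and $\lambda$ satisfying
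\begin{equation}\label{range}
\frac{8}{(1+|g|)^2}<\lambda<\frac{8}{1+g^2},
\end{equation}
we prove that approximating a MAP trajectory within a constant mean squared error, depending only on $g$ and $\lambda$, is NP-hard. We deduce the same conclusion for T-Robust with a two-dimensional state. These are worst-case statements, for measurements with polynomially many bits.

The closest earlier lower bounds let the instance choose the model. Alexeev and Ward~\cite{AW} prove hardness of truncated quadratic regularization when the measurement matrix is part of the input; see~\cite{Chen} for concave penalties. Lerner and Parr~\cite{LP} encode subset sum in Gaussian networks with discrete switches and instance-dependent parameters. Del Pia and Khajavirad~\cite{DK} prove that minimizing a quartic over the unit cube is strongly NP-hard when the interaction graph is a path. Our setting is more restrictive in three ways. First, the model is fixed, time-invariant and unconstrained, so an instance controls only the linear term of the objective. Second, the model may be as close to the convex range as we please. Third, the algorithm need only achieve constant accuracy on average over the trajectory.

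The proof uses standard tools: Lyapunov--Schmidt reduction~\cite{GS}, the product form of the inverse of a tridiagonal matrix~\cite{Meurant}, and the spin formulation of number partitioning~\cite{Mertens}. The new step is to build the required interactions from measurements alone. It relies on the re-descending influence function of the Student's t. An increment at the maximum of this function has zero curvature, so it transmits the square of a small displacement and, to leading order, hides its sign. Many binary choices can then remain almost tied while interacting through the states between them.

Section~\ref{sec:model} describes the model and the elementary upper bounds. Section~\ref{sec:frame} explains how measurements select the local shape of the objective, and Section~\ref{sec:special} constructs three special chains. Section~\ref{sec:hard} assembles them and proves the lower bounds. Limitations are discussed in Section~\ref{sec:disc}.

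\section{Trend Modeling with Student's t}\label{sec:model}

Consider the scalar system
\[
x_k=gx_{k-1}+w_k,\qquad z_k=x_k+v_k,\qquad k=1,\dots,N,\qquad x_0=0 .
\]
The T-Trend objective of~\cite[Section 4]{ABP}, with $r$ degrees of freedom, is
\[
\frac12\sum_{k=1}^N\left[r\ln\Big(1+\frac{w_k^2}{rQ}\Big)+\frac{v_k^2}{R}\right].
\]
Measure $x$ and $z$ in units of $\sqrt{rQ}$ and multiply by $R/(rQ)$. This gives
\begin{equation}\label{K}
K_z(x)=\frac12\|x-z\|^2+\lambda\sum_{k=1}^N\rho(x_k-gx_{k-1}),\qquad
\rho(t)=\frac12\ln(1+t^2),\qquad \lambda=\frac RQ .
\end{equation}
Using the exact likelihood weight $r+1$ in front of the logarithm only multiplies $\lambda$ by $(r+1)/r$. In the \emph{diffuse} version of~\eqref{K}, the penalty with $k=1$ is omitted. Our results hold for both versions.

Throughout, $g\ne0$ and $\lambda>0$ are fixed rationals. Constants, including those in $O(\cdot)$, depend only on them. Changing the sign of every second state and measurement replaces $g$ by $-g$, so we take $g>0$ in the proofs. The input is a rational vector $z$, and $\langle z\rangle$ denotes its binary length. An \emph{$\epsilon$-minimizer} is a point whose objective value is within $\epsilon$ of the global minimum.

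We will use
\[
\rho'(t)=\frac{t}{1+t^2},\qquad
\rho''(t)=\frac{1-t^2}{(1+t^2)^2},\qquad
\rho'''(t)=\frac{2t(t^2-3)}{(1+t^2)^3}.
\]
Thus $|\rho'|\le\frac12$ and $-\frac18\le\rho''\le1$, and $-t^{-2}<\rho''(t)<0$ for $|t|>1$. Two points play a special role:
\[
\rho''(1)=0,\quad\rho'''(1)=-\tfrac12;\qquad
\rho''(\sqrt3)=-\tfrac18,\quad\rho'''(\sqrt3)=0,\quad\rho''''(\sqrt3)=\tfrac3{16}.
\]

Let $D$ be the $j\times(j+1)$ matrix with $(Du)_k=u_k-gu_{k-1}$; its size will be clear from context. The largest eigenvalue of the tridiagonal Toeplitz matrix $DD^T$ is
\[
\mu_j=1+g^2+2g\cos\frac{\pi}{j+1},
\]
which increases from $\mu_1=1+g^2$ to $(1+g)^2$. Hence $K_z$ is convex for all $N$ if and only if $\lambda(1+g)^2\le8$. Also $\nabla^2K_z\preceq\Lambda I$ with $\Lambda=1+\lambda(1+g)^2$, so every $\epsilon$-minimizer satisfies
\begin{equation}\label{grad}
\|\nabla K_z(x)\|\le\sqrt{2\Lambda\epsilon},\qquad
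\|x-z\|_\infty\le\tfrac12\lambda(1+g)+\sqrt{2\Lambda\epsilon}.
\end{equation}

The following upper bounds are standard. The second is grid dynamic programming, as in~\cite{Larson}.

\begin{proposition}\label{easy}
Let $0<\epsilon<1$.
\begin{enumerate}
\item[(i)] If $\lambda\le8/(1+|g|)^2$, then $K_z$ has a unique minimizer, which can be found within distance $\epsilon$ in time polynomial in $\langle z\rangle$ and $\log(1/\epsilon)$.
\item[(ii)] For every $\lambda$, an $\epsilon$-minimizer can be found in time polynomial in $\langle z\rangle$ and $1/\epsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
In case (i), $\nabla^2K_z\succeq(1-\mu_N/(1+g)^2)I\succeq cN^{-2}I$. A gradient step of size $1/\Lambda$ is therefore a contraction with factor $1-c/(\Lambda N^2)$. Starting from $z$, it suffices to take $O(N^2\log(2N/\epsilon))$ steps, each rounded to $O(\log(2N/\epsilon))$ fractional bits.

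For (ii), cover the intervals given by~\eqref{grad} with grids of mesh about $\sqrt{\epsilon/(\Lambda N)}$. Rounding a minimizer to the grids costs at most $\epsilon/2$, since its gradient vanishes. Dynamic programming finds the best grid path, up to a further $\epsilon/2$, with $O(N^2/\epsilon)$ approximate evaluations of $\rho$.
\end{proof}

\section{A Framework for Designing Measurements}\label{sec:frame}

A \emph{chain} with $p$ edges has sites $0,\dots,p$, and edge $k$ joins sites $k-1$ and $k$. For a vector $w\in\mathbb R^p$ of \emph{increments}, define
\[
B(a,h)=\rho(a+h)-\rho(a)-\rho'(a)h,\qquad
F_w(u)=\frac12\|u\|^2+\lambda\sum_{k=1}^pB\big(w_k,(Du)_k\big).
\]
Then $F_w(0)=0$ and $\nabla F_w(0)=0$. Since $|B(a,h)|\le|h|$, the function $F_w$ grows quadratically at infinity.

Identify the sites with the $N=p+1$ time points. Given $w$ and any vector $f$, choose $x^*$ with $Dx^*=w$ and put $z=x^*+\lambda D^T\rho'(w)+f$, with $\rho'$ applied componentwise. For the diffuse objective, expansion gives
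\begin{equation}\label{design}
K_z(x^*+u)-K_z(x^*)=F_w(u)-f^Tu .
\end{equation}
When the initial penalty is present, let $w_0$ be the first entry of $x^*$ and add $\lambda\rho'(w_0)$ to the first measurement. The right side of~\eqref{design} then gains the term $\lambda B(w_0,u_0)$. In either version, measurements let us choose $w$ and $f$ freely.

With $h=Du$, the gradient is
\begin{equation}\label{flux}
\partial_jF_w(u)=u_j+\lambda(q_j-gq_{j+1}),\qquad
q_k=\rho'(w_k+h_k)-\rho'(w_k)\in[-1,1],
\end{equation}
where $q_k=0$ for absent edges. Set $L=\lambda(1+g)+2$ and call $\{u:\|u\|_\infty\le L\}$ \emph{the box}. By~\eqref{grad} and~\eqref{flux}, if $\|f\|_\infty\le1$ and $\epsilon\le1/(2\Lambda)$, then every $\epsilon$-minimizer of~\eqref{design} lies in the box. This also holds with the initial penalty.

A large increment makes a weak connection. Indeed,
\begin{equation}\label{link}
B(1/\theta,h)=\frac12\ln\frac{\theta^2+(1+\theta h)^2}{1+\theta^2}-\frac{\theta h}{1+\theta^2}
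=-\frac12\theta^2h^2+O(\theta^3)
\end{equation}
for bounded $h$, and this function is analytic at $\theta=0$. We may therefore allow infinite increments, with $B(\infty,\cdot)=0$ and with $\theta$ as the local parameter.

Next we describe degenerate minima. Let $\Phi_w$ be $F_w$ minus a fixed quadratic form, possibly zero. Designate one site, with variable $\xi$, and write $u=(\xi,u')$. Suppose that the Hessian of $\Phi_{w^0}$ with respect to $u'$ is positive definite at $0$. For $(\xi,w)$ near $(0,w^0)$, the implicit function theorem gives an analytic local minimizer $u'=Y(\xi;w)$ with $Y(0;w)=0$. Put
\[
\psi(\xi;w)=\Phi_w(\xi,Y(\xi;w))=\psi_2(w)\xi^2+\psi_3(w)\xi^3+\psi_4(w)\xi^4+\cdots .
\]
On a fixed neighborhood of $(0,w^0)$ we have
\begin{equation}\label{LS}
\Phi_w(\xi,u')\ge\psi(\xi;w)+c\|u'-Y(\xi;w)\|^2 .
\end{equation}

\begin{definition}
In this setting, $\Phi_{w^0}$ is \emph{critical} if it is positive at every nonzero point of the box and $\psi_2(w^0)=\psi_3(w^0)=0<\psi_4(w^0)$.
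\end{definition}

The Hessian at $0$ of a critical function has a one-dimensional kernel, spanned by $e=(1,\partial_\xi Y(0;w^0))$.

\begin{lemma}\label{persist}
If $\Phi_{w^0}$ is critical, $w$ is sufficiently close to $w^0$, and $\psi_2(w)=\psi_3(w)=0$, then $\Phi_w$ is critical.
\end{lemma}

\begin{proof}
We have $\psi(\xi;w)=\xi^4(\psi_4(w)+O(\xi))$ uniformly in $w$, and $\psi_4(w)$ stays bounded away from zero. By~\eqref{LS}, $\Phi_w$ is positive on a fixed punctured neighborhood of $0$. Positivity on the rest of the box follows from compactness.
\end{proof}

We also need a sign property. The off-diagonal entries of $\nabla^2F_w(0)$ are $-\lambda g\rho''(w_k)$. If a singular positive semidefinite tridiagonal matrix has positive entries next to the diagonal, then its kernel is spanned by a vector with nonzero entries of alternating sign. This follows from the Perron--Frobenius theorem after changing the sign of every second coordinate. For such a vector $e$, every $(De)_k$ is nonzero.

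Finally, call a real number \emph{computable} if it can be approximated within $2^{-b}$ in time polynomial in $b$ and in the size of any input on which it depends. Consider a fixed map built from rational functions and logarithms, with rational coefficients. Near a point where its Jacobian is nonsingular, its local inverse is computable, by Newton's method from a fixed rational starting point; see~\cite{Brent} for the evaluation of logarithms. Finitely many such starting points, depending only on $g$ and $\lambda$, are built into our reduction.

\section{Special Chains}\label{sec:special}

From now on we assume~\eqref{range}. We construct three chains of fixed length. The \emph{core} is critical. The \emph{switch} has exactly two global minimizers. The \emph{cell} holds a small binary variable and couples it to the two end sites with prescribed strengths.

\begin{lemma}[Core]\label{core}
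There are finite increments $w$, with $\rho''(w_k)<0$ for every $k$, such that $F_w$ is critical for $\xi=u_0$ and the Jacobian $\partial(\psi_2,\psi_3)/\partial(w_1,w_2)$ is nonsingular.
\end{lemma}

\begin{proof}
Let $m$ be the least integer with $\lambda\mu_m\ge8$. By~\eqref{range}, $m$ exists and $m\ge2$. We use $p=m+2$ edges. Put
\[
c_0=1-\frac{\lambda\mu_{m-1}}8>0,\qquad
\nu=\frac{c_0}{2\lambda(1+g)^2},\qquad
H(\kappa)=I+\lambda D^T\diag(\kappa)D .
\]
Deleting edge $2$ and any edge $k\ge3$ leaves disjoint chains with at most $m-1$ edges each. Since $\|D\|\le1+g$, it follows that whenever all $\kappa_j\ge-\frac18$,
\begin{equation}\label{cut}
\kappa_2\ge-\nu\ \text{ and }\ \kappa_k\ge-\nu\text{ for some }k\ge3
\quad\Longrightarrow\quad H(\kappa)\succeq\tfrac12c_0I .
\end{equation}

Let $W$ be large, with $W\geq4$ and $4/W^2\le\nu$. Define $\widetilde B$ by $\widetilde B(0)=\widetilde B'(0)=0$ and $\widetilde B''(t)=\rho''(\max\{W+t,W/2\})$, so that $-\nu\le\widetilde B''<0$. For $h\in\mathbb R^p$, set
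\[
G(h)=\frac12h^T(DD^T)^{-1}h-\frac\lambda{16}h_1^2+\lambda\widetilde B(h_2)+\lambda\sum_{k=3}^p\rho(h_k).
\]
With $\kappa=(-\frac18,\widetilde B''(h_2),\rho''(h_3),\dots,\rho''(h_p))$, we have
\[
v^T\nabla^2G(h)v=\min\{u^TH(\kappa)u:Du=v\}.
\]
Thus $\nabla^2G(h)$ is positive definite exactly when $H(\kappa)$ is. Moreover, $G$ is strongly convex in $(h_1,h_2,h_p)$, with a modulus independent of $W$. Indeed, the corresponding block of its Hessian does not involve $\kappa_3$, so we may set $\kappa_3=0$ and apply~\eqref{cut}.

\emph{Finding a degenerate global minimum.} Let $\Omega$ be the closed set of $h$ at which $\partial_1G=\partial_2G=0$ and $\nabla^2G$ is not positive definite. It is nonempty: take $h_3=\dots=h_p=\sqrt3$, minimize over $h_1,h_2$, and use $\lambda\mu_m\ge8$ and $\kappa_1,\kappa_2<0$. On $\Omega$, (\ref{cut}) forces $\rho''(h_k)<-\nu$, and hence $|h_k|<\nu^{-1/2}$, for all $k\ge3$. Strong convexity and $\widetilde B'(0)=0$ then bound $h_1$ and $h_2$. So $\Omega$ is compact, with a bound independent of $W$.

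Let $h^0$ maximize $\partial_pG$ over $\Omega$, with value $\tau_0$, and define
\[
G_\tau(h_3,\dots,h_{p-1})=\min_{h_1,h_2,h_p}\big(G(h)-\tau h_p\big).
\]
If $\tau>\tau_0$, the points attaining these minima lie outside $\Omega$. The Hessian of $G_\tau$ is then a Schur complement of a positive definite matrix, so $G_\tau$ is convex. Letting $\tau\downarrow\tau_0$ shows that $G_{\tau_0}$ is convex. The point $h^0$ attains the inner minimum for $\tau_0$, so the tangent inequality for $G_{\tau_0}$ gives
\begin{equation}\label{tangent}
G(h^0+h)-G(h^0)-\nabla G(h^0)^Th\ge0\qquad\text{for all }h .
\end{equation}

Take $w=(\sqrt3,\,W+h_2^0,\,h_3^0,\dots,h_p^0)$, with $W$ so large that $w_2-(1+g)L\ge W/2$. All $\rho''(w_k)$ are negative. For $u$ in the box and $h=Du$, we have $\|u\|^2\ge h^T(DD^T)^{-1}h$, and the first-order Taylor remainder of $\widetilde B$ at $h_2^0$ equals $B(w_2,h_2)$. Therefore~\eqref{tangent} yields
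\begin{equation}\label{slack}
F_w(u)\ge\lambda\,b(h_1),\qquad b(t)=B(\sqrt3,t)+\frac{t^2}{16}=\frac{t^4}{128}+O(t^5).
\end{equation}
Since $b''\ge0$ with isolated zeros, $b(t)>0$ for $t\ne0$. Minimizers of $F_w$ lie in the box, so $F_w\ge0$ everywhere.

\emph{Criticality.} Suppose $F_w(u)=0$. Then $u$ is stationary and lies in the box, and $h_1=0$ by~\eqref{slack}. We apply~\eqref{flux} at sites $0,1,2$. From $q_1=0$ we get $u_0=0$, then $u_1=0$, then $q_2=0$. Since $\rho'$ is strictly decreasing on $[W/2,\infty)$, it follows that $h_2=0$, then $u_2=0$, then $q_3=0$. Using $q_kh_k\ge-h_k^2/8$ on the remaining $m-1$ edges,
\[
0=u^T\nabla F_w(u)=\|u\|^2+\lambda\sum_{k\ge4}q_kh_k\ge c_0\|u\|^2 .
\]
Thus $u=0$.

The Hessian $H=\nabla^2F_w(0)$ is positive semidefinite, and it is singular because $h^0\in\Omega$. By the sign property, its kernel is spanned by a vector $e$ with $e_0=1$ and all $(De)_k\ne0$. Hence $\psi$ is defined and $\psi_2=0$. Nonnegativity gives $\psi_3=0$, and~\eqref{slack} gives $\psi_4\ge\lambda(De)_1^4/128>0$.

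\emph{The Jacobian.} For nearby increments, the vector $e=(1,\partial_\xi Y(0;w))$ minimizes $u^THu$ subject to $u_0=1$, and
\[
\psi_2=\frac12e^THe,\qquad
\frac{\partial\psi_2}{\partial w_k}=\frac\lambda2\rho'''(w_k)(De)_k^2,\qquad
\psi_3=\frac\lambda6\sum_k\rho'''(w_k)(De)_k^3 .
\]
At our point $\rho'''(w_1)=0$, so the derivatives of $H$, $e$ and $\psi_2$ with respect to $w_1$ vanish. Consequently $\partial\psi_3/\partial w_1=\lambda(De)_1^3/32\ne0$. Also $\partial\psi_2/\partial w_2\ne0$, since $w_2>\sqrt3$. The Jacobian is therefore nonsingular.
\end{proof}

\begin{lemma}[Switch]\label{switch}
There are rational increments $w\in\mathbb Q^p$, a computable number $t$ with $|t|\le\frac12$, and computable vectors $\bar u,d$ with $d_0d_p\ne0$, such that
\[
S(v)=F_w(\bar u+v)-t(\bar u_0+v_0)-\min_u\big(F_w(u)-tu_0\big)
\]
satisfies $S(\pm d)=0$ and $S(v)\ge c\min\{\|v-d\|^2,\|v+d\|^2\}$ for some $c>0$.
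\end{lemma}

\begin{proof}
Take $w$ near the core increments and $|t|\le t_0$, where $t_0\le\frac12$ is small and fixed. By compactness, all global minimizers of $F_w(u)-tu_0$ are close to $0$. They have the form $(\xi,Y(\xi;w))$, where $\xi$ is a local minimizer of $\psi(\xi;w)-t\xi$ in the interior of a fixed small interval. On this interval we may assume that $\psi''''>0$. Since $e_p\neq0$, we may also assume that the last entry of $Y$ is strictly monotone in $\xi$.

At the core increments, $\psi''>0$ away from $0$. The minimizing $\xi$ is then positive for $t=t_0$ and negative for $t=-t_0$. Choose a rational $w$ very close to the core increments with $\psi_2(w)<0$. As $\psi''$ is strictly convex, the set where $\psi''\le0$ is a short interval $J$ around $0$. By strict concavity, $J$ contains no local minimizer of $\psi-t\xi$. By strict convexity, each side of $J$ contains at most one.

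The values of $t$ admitting a global minimizer to the left of $J$ form a closed set containing $-t_0$. Those admitting one to the right form a closed set containing $t_0$. The two sets cover $[-t_0,t_0]$, so they intersect. At a common value $t$ there are exactly two global minimizers $u^\pm=\bar u\pm d$. Their first entries differ, as do their last entries, and both Hessians are positive definite. Together with quadratic growth at infinity, this gives the bound on $S$.

Finally, $(u^+,u^-,t)$ solves the two stationarity equations and the equation that the two objective values agree. At the solution, the last equation has zero derivative in $u^\pm$ and derivative $-2d_0\ne0$ in $t$. The system thus has a nonsingular Jacobian, and its solution is computable.
\end{proof}

For the cell, write $V$ and $V'$ for the variables at the two end sites, which we call \emph{ports}. Adjacent cells will share a port, so we assign half of its quadratic term to each and put
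\[
\Phi_w(u)=F_w(u)-\tfrac14V^2-\tfrac14V'^2 .
\]

\begin{lemma}[Cell]\label{cell}
There are a chain of fixed length with a designated interior variable $\xi$, positive constants $c_1,C_1,\delta_0$, and a positive definite form
\[
\Theta(s,U,U')=C_0s^2+kU^2+k'U'^2+\gamma sU+\gamma'sU',\qquad\gamma\gamma'\ne0,
\]
with computable coefficients, for which the following holds. Given $0<\delta\le\delta_0$ and $|\alpha|,|\beta|\le1$, write
\[
(\xi,V,V')=(\delta X,\delta^2U,\delta^2U'),\qquad Z=X^4+U^2+U'^2 .
\]
There are bounded increments $w$, computable from $(\delta,\alpha,\beta)$, such that the function $\Psi(u)=\Phi_w(u)-\delta^2(\gamma V+\gamma'V')+C_0\delta^4$ has two properties.
\begin{enumerate}
\item[(i)] On the box, $\Psi\ge\delta^4(c_1Z-C_1)$.
\item[(ii)] If $\delta^4Z\le c_1$, the minimum of $\Psi$ over the remaining variables in the box is
\[
\delta^4\Big[\Theta(X^2-1,U,U')+X(\alpha U+\beta U')+O\big(\delta(1+Z)^2\big)\Big].
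\]
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the increments
\[
\big(1/\theta,\ 1,\ 1/\theta,\ w^{\rm core},\ 1/\theta,\ 1,\ 1/\theta\big),
\]
and let $\xi$ be the variable at the first site of the core. Call the two edges with increment $1$ \emph{folds}. At $\theta=0$, the function $\Phi_w$ splits into the core, the terms $\frac14V^2+\frac14V'^2$, and two chains with one edge each. The latter are strongly convex because $\lambda(1+g^2)<8$. Hence $\Phi_w$ is critical, with the same $\psi$ as the core.

Fix a small rational $\theta>0$ and move $w_3^{\rm core},\dots,w_p^{\rm core}$ to nearby rationals. By Lemma~\ref{core} and the implicit function theorem, we can adjust $w_1^{\rm core},w_2^{\rm core}$ to restore $\psi_2=\psi_3=0$, and the Jacobian stays nonsingular. Call the resulting increments $w^0$. They are computable, since $\psi_2$ and $\psi_3$ are rational functions with rational coefficients. By Lemma~\ref{persist}, $\Phi_{w^0}$ is critical.

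We have $\rho''=0$ on the folds and $\rho''<0$ on all other edges. The Hessian therefore splits at the folds into three blocks. The outer two are positive definite for small $\theta$. By the sign property, the kernel vector $e$ is nonzero at every site of the middle block and zero elsewhere.

\emph{Expansion.} Minimize $\Phi_w$ locally over all variables except $\xi,V,V'$, and call the resulting analytic function $\bar\Phi_w$. Give $\xi$ weight one and $V,V'$ weight two. Then
\begin{equation}\label{expand}
\bar\Phi_w=b_2\xi^2+b_3\xi^3+\xi(b_LV+b_RV')+\Theta_w(\xi^2,V,V')
+O\big((\xi^4+V^2+V'^2)^{5/4}\big),
\end{equation}
where $\Theta_w$ is a quadratic form and all displayed coefficients are rational functions of $w$.

When both folds have increment $1$, the block structure gives $b_L=b_R=0$, and $\Theta_w$ has no $VV'$ term. Minimizing~\eqref{expand} over $V,V'$ then shows that $b_2=\psi_2$, $b_3=\psi_3$ and $\min_{V,V'}\Theta_w(1,V,V')=\psi_4$. The form $\Theta=\Theta_{w^0}$ is positive definite in $(V,V')$, because $\Phi_{w^0}$ has a positive definite Hessian in the variables other than $\xi$. Since $\psi_4>0$, it is positive definite in all three variables.

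To see that $\gamma\ne0$, number the sites from the left port, set $V=V'=0$, and take $w=w^0$. The minimizing point is $u=\xi e+O(\xi^2)$, with $e_1=0$ and $e_2\ne0$. Edge $2$ is a fold, so
\[
q_2=-\tfrac14e_2^2\xi^2+O(\xi^3),\qquad q_1=\rho''(1/\theta)u_1+O(\xi^4).
\]
Stationarity at site $1$ reads $u_1+\lambda q_1=\lambda gq_2$. Hence $u_1$ and $q_1$ have nonzero $\xi^2$ coefficients. So does $\partial_V\bar\Phi_{w^0}=-\lambda gq_1$, and this coefficient is $\gamma$. The same argument at the right fold gives $\gamma'\ne0$.

\emph{Choice of increments.} The coefficient $b_L$ is an entry of a Schur complement of a tridiagonal matrix. Up to sign, it is the product of the off-diagonal entries between $V$ and $\xi$, divided by the determinant of the block strictly between them. Near $w^0$ it is therefore $\rho''(w_{\rm left\ fold})$ times a nonvanishing analytic function. The same holds for $b_R$ and the right fold.

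Since $\rho''(1)=0\ne\rho'''(1)$, the Jacobian of $(b_2,b_3,b_L,b_R)$ with respect to $w^{\rm core}_1$, $w^{\rm core}_2$ and the two fold increments is block triangular and nonsingular at $w^0$. We can thus compute $w=w^0+O(\delta)$ with
\[
(b_2,b_3,b_L,b_R)=(-2C_0\delta^2,\ 0,\ \alpha\delta,\ \beta\delta).
\]

\emph{Estimates.} Substituting in~\eqref{expand}, the local minimum of $\delta^{-4}\Psi$ over the remaining variables is
\[
\Theta(X^2-1,U,U')+X(\alpha U+\beta U')+O\big(\delta Z+\delta Z^{5/4}\big).
\]
The first two terms are at least $cZ-O(1+Z^{3/4})$. The error is at most $cZ/2$ when $\delta$ is small and $u$ lies in a sufficiently small fixed neighborhood of $0$, because $\delta^4Z=\xi^4+V^2+V'^2$. This proves (i) in that neighborhood.

On the rest of the box, criticality and continuity bound $\Psi$ below by a positive constant for all small $\delta$, while $\delta^4Z$ is bounded above. This proves (i) there, after decreasing $c_1$. It also shows that the local minimum is the minimum over the box when $\delta$ and $\delta^4Z$ are small, which proves (ii).
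\end{proof}

\section{Reduction and Global Hardness}\label{sec:hard}

We reduce from the NP-complete problem \textsc{Partition}~\cite{GJ}. Given positive integers $a_1,\dots,a_n$, it asks whether $a^T\sigma=0$ for some $\sigma\in\{\pm1\}^n$. Put $\omega=1$ if the answer is yes and $\omega=-1$ otherwise. Let
\[
\ell=n+\lceil\log_2\max_ia_i\rceil,\qquad
\varepsilon=2^{-C_*\ell},\qquad\delta=\varepsilon^3,\qquad\eta=\delta^5,
\]
where $C_*$ is a sufficiently large integer constant. The notation $O^*(\cdot)$ hides a factor $2^{O(\ell)}$ that does not depend on $C_*$.

We first record the answer in the sign of one very small displacement.

\begin{proposition}\label{micro}
There are a chain with $O(n)$ sites, bounded increments $w$, a vector $f$ with $\|f\|_\infty=O(\delta^2)$, a number $\bar V=O(\delta^2)$, and a sign $\omega_0$, all computable from $a$, with the following property. If $u$ is an $\eta$-minimizer of $F_w(u)-f^Tu$ and $V_n$ is its last entry, then
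\[
\omega\,\omega_0\,(V_n-\bar V)\ge\eta .
\]
\end{proposition}

\begin{proof}
For $y=(U_0,s_1,U_1,\dots,s_n,U_n)$, define a symmetric matrix $A$ by
\[
\frac12y^TAy=\sum_{i=1}^n\Theta(s_i,U_{i-1},U_i)+\frac14U_0^2+\frac14U_n^2 .
\]
Its eigenvalues lie between two positive constants. It is tridiagonal, with nonzero entries $\gamma,\gamma'$ next to the diagonal. Let $\Gamma$ be the principal submatrix of $A^{-1}$ indexed by $U_0,\dots,U_n$. The inverse of an irreducible symmetric tridiagonal matrix agrees with a rank-one matrix on and above the diagonal~\cite{Meurant}. Also $|\Gamma_{0n}|=|\gamma\gamma'|^n/\det A\ge2^{-O(n)}$. Therefore
\[
\Gamma_{ij}=\pi_i\chi_j\quad(i\le j),\qquad
\pi_i=\Gamma_{in}/\Gamma_{0n},\qquad\chi_j=\Gamma_{0j},
\]
and $\pi_i$, $\chi_j$ and $1/\chi_n$ are all $O^*(1)$.

\emph{Choice of couplings.} Define $\alpha_i,\beta_i$ and $\tau$ by
\begin{equation}\label{couple}
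\alpha_i\pi_{i-1}+\beta_i\pi_i=\varepsilon a_i,\qquad
\alpha_i\chi_{i-1}+\beta_i\chi_i=-\varepsilon a_i,\qquad
\tau=\frac{\varepsilon}{3\chi_n}.
\end{equation}
The determinants of these $2\times2$ systems are bounded away from zero. Indeed,
\[
\Gamma_{i-1,i}\,(\chi_{i-1}\pi_i-\pi_{i-1}\chi_i)=\Gamma_{i-1,i-1}\Gamma_{ii}-\Gamma_{i-1,i}^2\ge c,
\]
and $\Gamma_{i-1,i}=O(1)$. Hence $\alpha_i,\beta_i,\tau$ are computable and are $O^*(\varepsilon)$.

Let $\phi_i^Ty=\alpha_iU_{i-1}+\beta_iU_i$ for $i\ge1$, let $\phi_0^Ty=\tau U_n$, and put $\phi(X)=\phi_0+\sum_iX_i\phi_i$. By~\eqref{couple}, $\phi_i^TA^{-1}\phi_j=-\varepsilon^2a_ia_j$ for $1\le i<j$, and the last entry of $A^{-1}\phi_i$ is $\varepsilon a_i\chi_n$. For a sign vector $\sigma$, completing the square therefore gives
\begin{equation}\label{square}
\frac12y^TAy+\phi(\sigma)^Ty
=\frac12\|y-y(\sigma)\|_A^2+\frac{\varepsilon^2}2\Big(a^T\sigma-\frac13\Big)^2+E_0 .
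\end{equation}
Here $\|v\|_A^2=v^TAv$, the number $E_0$ does not depend on $\sigma$, and $y(\sigma)=-A^{-1}\phi(\sigma)=O^*(\varepsilon)$. The last entry of $y(\sigma)$ is $-\varepsilon\chi_na^T\sigma-\tau\Gamma_{nn}$.

\emph{The chain.} Join $n$ cells at shared ports $V_0,\dots,V_n$, using the parameters $(\delta,\alpha_i,\beta_i)$ in cell $i$. Write $V_i=\delta^2U_i$, and write $\delta X_i$ for the designated variable of cell $i$. Choose $f$, supported on the ports, so that
\[
F_w(u)-f^Tu+nC_0\delta^4=\sum_{i=1}^n\Psi_i+\delta^4\Big(\frac14U_0^2+\frac14U_n^2+\tau U_n\Big).
\]
Define
\[
P(X,U)=\frac12y^TAy+\phi(X)^Ty,\qquad\text{where } s_i=X_i^2-1 .
\]
Let $u$ be an $\eta$-minimizer; it lies in the box. Comparison with $u=0$ and Lemma~\ref{cell}(i) give $\sum_iZ_i=O(n)$. Thus Lemma~\ref{cell}(ii) applies in every cell. Since the remaining variables of different cells are disjoint, we obtain
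\begin{equation}\label{compare}
P(X,U)\le P(X',U')+O^*(\varepsilon^3)
\end{equation}
for every $(X',U')$ with entries in $[-2,2]$.

\emph{Reading the answer.} Taking $X'=(1,\dots,1)$ and $U'=0$ in~\eqref{compare} gives $c\|y\|^2\le O^*(\varepsilon)\|y\|+O^*(\varepsilon^3)$. Hence $y=O^*(\varepsilon)$. With $\sigma_i=\sign X_i$, we have $|X_i-\sigma_i|\le|s_i|=O^*(\varepsilon)$, so $P(X,U)$ differs from~\eqref{square} by $O^*(\varepsilon^3)$.

Let $\sigma^*$ minimize $(a^T\sigma-\frac13)^2$. The vector $y(\sigma^*)$ is realized by a comparison point with $X_i'=\sigma_i^*\sqrt{1+s_i^*}$, where $s_i^*$ is the corresponding entry of $y(\sigma^*)$. Using this point in~\eqref{compare} yields
\[
\|y-y(\sigma)\|_A^2+\varepsilon^2\Big[\big(a^T\sigma-\tfrac13\big)^2-\big(a^T\sigma^*-\tfrac13\big)^2\Big]\le O^*(\varepsilon^3).
\]
The values of $(j-\frac13)^2$ at distinct integers differ by at least $\frac13$. For large $C_*$ we conclude that $a^T\sigma=a^T\sigma^*$ and
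\[
U_n=-\varepsilon\chi_n\,a^T\sigma^*-\tau\Gamma_{nn}+O^*(\varepsilon^{3/2}).
\]
If $\omega=1$, then $a^T\sigma^*=0$. If $\omega=-1$, then $a^T\sigma^*\ge1$, because the attainable sums are symmetric about zero. Take $\bar V=-\delta^2(\varepsilon\chi_n/2+\tau\Gamma_{nn})$ and $\omega_0=\sign\chi_n$. Then
\[
\omega\omega_0(V_n-\bar V)\ge\delta^2\big(\varepsilon|\chi_n|/2-O^*(\varepsilon^{3/2})\big)\ge\eta .\qedhere
\]
\end{proof}

Next we use switches to turn this sign into displacements of constant size.

\begin{proposition}\label{macro}
Given $a$ and $1\le M\le n$, one can construct in polynomial time rational measurements $z$ of length $N=O(n)$, signs $\omega_1,\dots,\omega_M$, and $M$ disjoint blocks of $p+1$ time points with computable reference vectors $\bar x^{(j)}$, with the following property. Put $\vartheta=\eta^{4(M+1)}$. Every $\vartheta/2$-minimizer $x$ of $K_z$ satisfies
\[
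x^{(j)}=\bar x^{(j)}+\omega\,\omega_j\,d+O(\eta^2),\qquad j=1,\dots,M,
\]
where $x^{(j)}$ is the restriction of $x$ to block $j$, and $d$ is the vector of Lemma~\ref{switch}.
\end{proposition}

\begin{proof}
Append $M$ switches to the chain of Proposition~\ref{micro}, with one connecting edge before each switch. Write the variables of switch $j$ as $\bar u+v^{(j)}$, and put
\[
o_0=V_n-\bar V,\qquad o_j=v^{(j)}_p,\qquad h_j=v^{(j)}_0-g\,o_{j-1},\qquad\theta_j=\eta^{2j}.
\]
On connecting edge $j$, the entry of $Du$ is $\bar h_j+h_j$, where $\bar h_j=O(1)$ is a computable constant. Give this edge the increment $1/\theta_j-\bar h_j$. Then
\[
B(1/\theta_j-\bar h_j,\bar h_j+h_j)=B(1/\theta_j,h_j)+\big[\rho'(1/\theta_j)-\rho'(1/\theta_j-\bar h_j)\big]h_j+\text{const}.
\]
Cancel the linear term by changing two entries of $f$ by $O(\theta_j^2)$. Including the terms $t$ of the switches, the full vector $f$ satisfies $\|f\|_\infty\le1$.

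Let the first entry of $x^*$ be $1/\theta_{M+1}$. By~\eqref{link}, the initial penalty, if present, then contributes $O(\vartheta)$ on the box. Formula~\eqref{design} gives computable measurements $z^\circ$ for which, on the box,
\begin{equation}\label{total}
K_{z^\circ}=\text{const}+T(u^{(0)})+\sum_{j=1}^MS(v^{(j)})+\lambda\sum_{j=1}^MB(1/\theta_j,h_j)+O(\vartheta).
\end{equation}
Here $T$ is the objective of Proposition~\ref{micro}, and $u^{(0)}$ denotes its variables.

Take any $\vartheta$-minimizer of $K_{z^\circ}$; it lies in the box. Replacing $u^{(0)}$ by a minimizer of $T$ changes the other terms of~\eqref{total} by $O(\theta_1^2)=O(\eta^4)$. Hence $u^{(0)}$ is an $\eta$-minimizer of $T$, and $\omega\omega_0o_0\ge\eta$.

Suppose inductively that $|o_{j-1}|\ge\eta$. Replacing $v^{(j)}$ by $d$ shows that $S(v^{(j)})=O(\theta_j^2)$. By Lemma~\ref{switch}, $v^{(j)}=\varsigma_jd+O(\theta_j)$ for some sign $\varsigma_j$. Now replace $v^{(j)}$ by $-\varsigma_jd$. Since $S\ge0$, (\ref{link}) gives
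\[
-\theta_j^2(\varsigma_jd_0-g\,o_{j-1})^2\le-\theta_j^2(\varsigma_jd_0+g\,o_{j-1})^2+O(\theta_j^3+\theta_{j+1}^2).
\]
Thus $4g\varsigma_jd_0o_{j-1}\le O(\eta^2)$, which forces $\varsigma_j=-\sign(d_0o_{j-1})$. Then $o_j=\varsigma_jd_p+O(\eta^2)$, so the induction continues. It follows that $\varsigma_j=\omega\omega_j$, where
\[
\omega_1=-\omega_0\sign d_0,\qquad\omega_{j+1}=-\omega_j\sign(d_0d_p).
\]
This proves the asserted formula for $\vartheta$-minimizers of $K_{z^\circ}$, with $\bar x^{(j)}=(x^*)^{(j)}+\bar u$.

It remains to round. The entries of $z^\circ$ have magnitude at most $2^{O(\ell M)}$. In polynomial time we can therefore find a rational $z$ with $\|z-z^\circ\|_\infty\le\vartheta/(CN)$, where $C$ is a large constant. Let $x$ be a $\vartheta/2$-minimizer of $K_z$, and let $\hat x$ minimize $K_{z^\circ}$. By~\eqref{grad}, $\|x-\hat x\|_\infty=O(1)$, so
\[
K_{z^\circ}(x)-K_{z^\circ}(\hat x)=K_z(x)-K_z(\hat x)+(z-z^\circ)^T(x-\hat x)\le\vartheta .\qedhere
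\]
\end{proof}

We can now state the main result. A search task is called NP-hard if a polynomial-time algorithm for it would solve \textsc{Partition} in polynomial time; our reductions make a single call. The Exponential Time Hypothesis (ETH) asserts that, for some $c>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{cn})$.

\begin{theorem}\label{main}
Fix rational $g\ne0$ and $\lambda$ with $8/(1+|g|)^2<\lambda<8/(1+g^2)$. There are constants $c,c'>0$ such that the following statements hold for the T-Trend objective~\eqref{K}, with or without the initial penalty.
\begin{enumerate}
\item[(i)] Given $z\in\mathbb Q^N$, it is NP-hard to find $\tilde x$ such that
\[
\frac1N\|\tilde x-\hat x\|^2\le c\qquad\text{for some global minimizer $\hat x$ of $K_z$}.
\]
\item[(ii)] Given $z$ and $\epsilon>0$ in binary, it is NP-hard to find an $\epsilon$-minimizer.
\item[(iii)] Under ETH, no algorithm finds an $\epsilon$-minimizer for all $z$ and $0<\epsilon<1$ in time $\langle z\rangle^{O(1)}\epsilon^{-c'}$.
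\end{enumerate}
\end{theorem}

\begin{proof}
For (i), apply Proposition~\ref{macro} with $M=n$, so that $N\le C_2n$ for a constant $C_2$. Put $c=\|d\|^2/(4C_2)$. By the Cauchy--Schwarz inequality,
\[
\Big|\frac1n\sum_{j=1}^n\omega_j\,d^T\big(\tilde x^{(j)}-\bar x^{(j)}\big)-\omega\|d\|^2\Big|
\le\frac{\|d\|\,\|\tilde x-\hat x\|}{\sqrt n}+O(\eta^2)\le\frac12\|d\|^2+O(\eta^2).
\]
Evaluating the average to constant accuracy therefore reveals $\omega$.

For (ii), take $M=1$ and $\epsilon=\eta^8/2$. The single block of any $\epsilon$-minimizer reveals $\omega$.

For (iii), note that this choice has $1/\epsilon=2^{O(\ell)}$ and $\langle z\rangle=\ell^{O(1)}$. The textbook reduction through subset sum~\cite{CLRS} turns a 3-CNF formula with $\ell'$ variables and clauses in total into a \textsc{Partition} instance with $\ell=O(\ell')$. By the sparsification lemma~\cite{IPZ}, ETH rules out time $O(2^{c''\ell'})$ for some $c''>0$. An algorithm as in (iii) would contradict this if $c'$ were small enough.
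\end{proof}

\begin{corollary}[Sharp threshold]\label{sharp}
Assume $\mathrm P\ne\mathrm{NP}$, and fix a rational $g\ne0$ and a number $\bar\lambda>0$. Consider the scalar models with rational $\lambda\le\bar\lambda$. A MAP estimate can be computed within distance $\epsilon$, in time polynomial in $\langle z\rangle$ and $\log(1/\epsilon)$, for each of these models if and only if $\bar\lambda\le8/(1+|g|)^2$. For the random walk, the condition is $\bar\lambda\le2$.
\end{corollary}

\begin{proof}
Sufficiency is Proposition~\ref{easy}(i). If $\bar\lambda$ exceeds the threshold, some rational $\lambda\le\bar\lambda$ satisfies~\eqref{range}, and Theorem~\ref{main}(i) applies.
\end{proof}

The lower bound carries over to Gaussian process noise and Student's t measurement noise.

\begin{corollary}[T-Robust]\label{robust}
Consider the T-Robust objective of~\cite{ABP},
\[
\frac12\sum_{k=1}^N\Big[4\ln\Big(1+\frac{v_k^2}4\Big)+w_k^TQ_k^{-1}w_k\Big],
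\]
with four degrees of freedom and unit measurement scale, for the model
\[
\zeta_k=\begin{bmatrix}0&0\\1&0\end{bmatrix}\zeta_{k-1}+w_k,\qquad
z_k=\begin{bmatrix}1&-1\end{bmatrix}\zeta_k+v_k,\qquad\zeta_0=0 .
\]
Let $Q_k=\diag(2,1)$ for $k\ge2$, and let $Q_1=\diag(2,3)$ be the stationary covariance. For some $c>0$, it is NP-hard to find a state sequence within mean squared error $c$ of a global minimizer.
\end{corollary}

\begin{proof}
Take $g=\frac12$ and $\lambda=4$, which satisfy~\eqref{range}, and let $D$ have size $N\times(N+1)$. Under the Gaussian process model, the outputs $[1\ {-1}]\zeta_k$ have variance $5$, covariance $-2$ at lag one, and covariance zero at larger lags. Their covariance matrix is thus $4DD^T$. Write the output vector as $2y$. Minimizing over state sequences with given $y$ reduces the objective to
\begin{equation}\label{reduced}
\frac12y^T(DD^T)^{-1}y+4\sum_k\rho(z_k/2-y_k).
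\end{equation}

Given an instance $z^0\in\mathbb Q^{N+1}$ of the diffuse T-Trend problem, set $z=2Dz^0$. Minimizing $K_{z^0}(x)$ subject to $D(z^0-x)=y$ also gives~\eqref{reduced}. Hence the affine map
\[
\zeta\longmapsto x=z^0-D^T(DD^T)^{-1}y
\]
sends global T-Robust minimizers to global minimizers of $K_{z^0}$. The singular values of $D$ are at least $\frac12$, so this map has Lipschitz constant at most $\sqrt2$. The claim follows from Theorem~\ref{main}(i).
\end{proof}

\section{Discussion and Conclusions}\label{sec:disc}

For the scalar T-Trend smoother, worst-case tractability first fails where convexity first fails. Unless P${}={}$NP, no polynomial-time initialization followed by polynomially much Gauss--Newton work can be guaranteed to land near a MAP trajectory in the range~\eqref{range}. This includes the $\ell_1$ initialization proposed in~\cite{ABP}. It holds even though the model is linear, scalar and time-invariant.

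The results also separate the objective value from the trajectory. Grid search reaches inverse-polynomial accuracy in the objective in polynomial time. Under ETH, its dependence on the accuracy is optimal up to the value of the exponent. Constant accuracy in the trajectory is nevertheless NP-hard, because exponentially small differences in the objective can move a constant fraction of the states by a constant amount.

Our instances contain very large jumps and finely tuned measurements. They do not show that data drawn from the model are difficult, and they are consistent with the good experimental performance reported in~\cite{ABP}.

We have not settled fixed models with $\lambda\ge8/(1+g^2)$, which for the random walk means $R/Q\ge4$. There a single edge is no longer strongly convex, a property used in both the core and the cell. The complexity of T-Robust with a scalar state is also left open.

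\end{document}
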